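# LOCAL EDGE PRIVACY IS CONSTANT-ROUND DISTRIBUTED COMPUTATION ON BOUNDED-DEGREE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Locally private graph protocols are often obtained from randomized distributed algorithms. We prove a converse. Fix a privacy budget $\varepsilon$, a degree bound $\Delta$ and an error $\eta$. On a large randomly named $n$-vertex graph, the output of every $\varepsilon$-local edge-private protocol is reproduced, up to $\eta n$ vertices in expectation, by a distributed algorithm with $O_{\varepsilon,\Delta}(1)+\log_2(1/\eta)$ rounds. The protocol may use unlimited interaction, unlimited computation, privately held outputs, and $o(n)$ bits of advice from a party that sees the whole graph. Consequently, a constant privacy budget and a constant number of distributed rounds solve exactly the same local optimization problems, up to arbitrarily small linear error. For independent sets and fixed $\varepsilon$, an $r$-approximation requires $\Theta_\varepsilon(\Delta n/r^2)$ defects, and the best approximation ratio in the billboard model is $\Theta_\varepsilon(\Delta)$. Central privacy achieves $O_\varepsilon(n/r^2)$ defects for $r\ge2$, and ratio $O_\varepsilon(\log\Delta)$. On random regular graphs of large degree, no constant local budget finds more than about half of the optimum.

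## 1 INTRODUCTION

Local differential privacy (LDP) lets users take part in a computation without trusting its curator (Kasiviswanathan et al., 2011). Under local edge privacy, each user holds an adjacency list and must hide every single entry of it. A protocol may publish a solution. Alternatively, in the *billboard model*, users derive their own parts of a solution from the public transcript and their lists (Hsu et al., 2016).

Anonymous (2026) asks how randomized distributed algorithms carry over to this setting, using maximum independent set as the test case. That paper observes that Boppana's rule is private in the billboard model. For published sets it permits *defects*, meaning edges inside the set, and proves that an $r$-approximation needs $\Omega(n/r^2)$ of them.

In this paper, we determine what is lost by starting from distributed algorithms. A private protocol appears much stronger than a constant-round algorithm. Everyone reads every message, the curator can solve NP-hard problems, and a budget can be spread over arbitrarily many adaptive rounds. We show that these resources do not help to construct solutions on bounded-degree graphs.

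### 1.1 Our contributions

**Simulation of private protocols.** Every edge-LDP protocol can be coupled with a constant-round distributed algorithm so that their outputs agree at almost all vertices (Theorem 3.1). The number of rounds depends neither on $n$ nor on the length of the protocol. The theorem survives when a trusted helper, who sees the entire graph, broadcasts a small linear number of unprotected bits.

**An equivalence between the two models.** For every optimization problem with a local objective, the guarantees attainable with a constant budget are those attainable in constantly many rounds (Theorem 3.2). This covers independent set, colouring and cut. It also covers matching and dominating set, which Anonymous (2026) proposes for future work.

**Tight bounds for independent sets.** Up to a factor depending only on $\varepsilon$, sampling vertices blindly gives the best size–defect tradeoff, and Boppana's rule gives the best billboard approximation (Theorem 4.1). Both bounds are unconditional, and both fail under central privacy (Proposition 4.2). On random regular graphs, every constant budget is at most half-optimal as the degree grows (Corollary 4.3).

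### 1.2 Related work

**From distributed algorithms to LDP.** Dhulipala et al. (2022) convert a class of distributed algorithms into edge-LDP protocols, and Anonymous (2026) pursues this direction for independent sets. The corresponding half of Theorem 3.2 is a routine use of randomized response. Our contribution is the opposite direction.

**The power of interaction.** For tabular data, Kasiviswanathan et al. (2011) characterize local privacy by statistical queries, and Joseph et al. (2019) study full interaction. Graph inputs differ because two users hold each edge. Eden et al. (2023) and Chen and Peng (2026) prove interactive lower bounds for subgraph counts. Raskhodnikova et al. (2026) prove constant-round lower bounds under local node privacy. These results concern particular statistics, whereas ours describes the whole output of an arbitrary protocol.

**Independent sets.** Under central privacy, Kamath et al. (2026) approximate independent sets in sparse graphs with the exponential mechanism of McSherry and Talwar (2007). Proposition 4.2 is a variant of that approach. Limits of constant-round algorithms, also called factors of i.i.d., are due to Gamarnik and Sudan (2014) and Rahman and Virág (2017).

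**Techniques.** Feng and Yin (2018) relate distributed sampling to decay of correlations. The idea of following a path of measures by local corrections comes from quasi-adiabatic continuation (Hastings and Wen, 2005) and its version for mixed states (Sang and Hsieh, 2025). We also use a standard cluster expansion, a count of time-ordered paths in the style of Harris (1972), and the transportation inequality of Marton (1996).

## 2 PRELIMINARIES

### 2.1 Notations

Graphs are simple and have maximum degree at most $\Delta$, where $\Delta\ge2$. Write $N(v)$ for the neighbours of $v$, $N[A]$ for the closed neighbourhood of a set $A$, and $B_h(v)$ for the ball of radius $h$. Thus $|B_h(v)|\le(\Delta+1)^h$. The independence number is $\alpha(G)$, and $e(S)$ counts the edges inside $S$. A random set $S$ has approximation ratio $r$ if $\mathbb E|S|\ge\alpha(G)/r$. Logarithms are natural unless marked otherwise, and $\mathrm{KL}$ denotes relative entropy.

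### 2.2 Differential Privacy

User $i\in[n]$ holds a list $a_i\subseteq[n]$. A *protocol* has any finite number $T$ of steps and produces a public transcript $\tau=(m_1,\dots,m_T)$. The history before step $t$ determines the speaker. If user $i$ speaks, then $m_t$ has a law $p_t(\cdot\mid a_i)$, which may depend on the history. If the curator speaks, the law depends on the history alone. We use discrete notation; for continuous messages, read $p_t$ as a density.

**Definition 2.1 (Local edge privacy).** Let $\ell_{i,t}(a)$ be the product of $p_{t'}(m_{t'}\mid a)$ over the steps $t'\le t$ at which $i$ speaks. A protocol is *$\varepsilon$-edge-LDP* if $\ell_{i,t}(a)\le e^\varepsilon\ell_{i,t}(a')$ for every user, every history, and all lists $a,a'$ differing in one element.

This says that the full transcript is $\varepsilon$-private under a one-bit change in one list. We do not require that per-message budgets sum to $\varepsilon$. *Central $\varepsilon$-edge-DP* requires only that changing one edge changes output probabilities by a factor of at most $e^\varepsilon$.

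**Definition 2.2 (Outputs and advice).** Fix a finite alphabet $\Sigma$. From $(i,a_i,\tau)$, user $i$ computes one symbol for itself and one for each neighbour. These are billboard outputs; published outputs are the special case that ignores $a_i$. A protocol with *$b$ bits of advice* has an additional speaker who sees the graph, has no privacy constraint, and sends one bit on at most $b$ occasions.

Protocols have no advice unless we say so.

### 2.3 Distributed algorithms

An *$R$-round algorithm* has a shared random string and an independent uniform seed at each vertex. The output at $v$ is a measurable, isomorphism-invariant function of the shared string and the rooted ball $B_R(v)$ with its seeds. Vertices have no identifiers.

For example, Boppana's rule selects each vertex whose seed is smaller than those of its neighbours. On a graph of average degree $\bar d$, it gives an independent set of expected size at least $n/(1+\bar d)$ (Boppana et al., 2018).

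To run a protocol on a *randomly named* graph $H=(V,E)$, draw a uniform bijection $\pi:V\to[n]$ and give user $\pi(v)$ the list $\pi(N(v))$. Any worst-case guarantee remains valid in this experiment. For an arbitrary map $\phi:V\to[n]$, let $o_v(\phi)\in\Sigma^{N[v]}$ be the output computed from $(\phi(v),\phi(N(v)),\tau)$. The protocol's output on $H$ is $X=(o_v(\pi))_{v\in V}$.

## 3 DISTRIBUTED SIMULATION OF LOCALLY PRIVATE PROTOCOLS

Our simulation takes as shared randomness a transcript $\tau$ from an independent run on a randomly named copy of $H$. Each vertex then looks for a user of that run to impersonate. Starting from independent names, the vertices gradually make their choices consistent with $\tau$.

The transcript enters through a *weight system*, constructed in Appendix A.2. It consists of a positive distribution $\varrho$ on $[n]$ and positive functions $u_0\equiv1,u_1,\dots,u_M$ of a user and a list. Roughly, $u_s(i,a)$ is the likelihood of list $a$ for user $i$ after the first $s$ of $M$ stages of the transcript. For $\phi:V\to[n]$, put
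$$w_{v,s}(\phi)=u_s\big(\phi(v),\phi(N(v))\big),\qquad \xi_{v,s}=\frac{w_{v,s}}{w_{v,s-1}}-1.$$
When each vertex $v$ has a *level* $s(v)$, the *current measure* is
$$\nu(\phi)=\prod_v\varrho(\phi(v))\,w_{v,s(v)}(\phi).$$
We do not normalize it. Write $\nu_B$ for the conditional law of the names in $B$ given all other names, and $\nu_B[\cdot]$ for its expectation. Set $\theta=\frac12(2\Delta+2)^{-2}$.

> **Algorithm 1: Local resampling of names**
>
> **Input:** a transcript with its weight system, a radius cap $L\ge2$, and a noise rate $\beta$.
>
> 1. Each $v$ starts at level $0$ and draws $\phi(v)\sim\varrho$.
> 2. For each $s\in[M]$, each $v$ draws a uniform time in $(s-1,s)$ and a radius $h\in[L]$, with $\Pr(h=j)=\theta^j$ for $2\le j\le L$.
> 3. Perform the *updates* $(v,s)$ in order of time. Let $g_j=\nu_{B_j(v)}[1+\xi_{v,s}]$ for the current measure $\nu$.
>    - (a) If $h\ge2$ and $|g_{h-1}-g_h|\le\theta^h$ everywhere, resample $B_h(v)$ from $\big(1+\theta^{-h}(g_{h-1}-g_h)\big)\nu_{B_h(v)}$.
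>    - (b) Raise $v$ to level $s$. Resample $B_1(v)$ from its conditional law under the new current measure.
> 4. Each $v$ outputs $o_v(\phi)$, replaced with probability $\beta$ by a uniform element of $\Sigma^{N[v]}$.

All random choices belonging to $v$ come from its seed. Whenever a choice needs an ordering of nearby vertices, we order them by their first update times.

**Theorem 3.1 (Constant-round simulation).** *For all $\Delta$ and $\varepsilon>0$ there is $C=C(\Delta,\varepsilon)$ with the following property. Let $\eta\in(0,1)$ and $R=\lceil C+\log_2(1/\eta)\rceil$. There exist $\beta=\beta(\Delta,\varepsilon,\eta)>0$ and $n_0=n_0(\Delta,\varepsilon,\eta,|\Sigma|)$ such that the following holds for every graph $H$ with $n\ge n_0$ vertices and maximum degree at most $\Delta$.*

*Let $X$ be the output on randomly named $H$ of any $\varepsilon$-edge-LDP protocol with at most $\beta n$ bits of advice. Then the output $Y$ on $H$ of some $R$-round algorithm can be coupled with $X$ so that*
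$$\mathbb E\,|\{v:X_v\ne Y_v\}|\le\eta n.$$

The algorithm may depend on $H$, but it applies the same rule at all vertices. Theorem 3.2 removes the dependence on $H$. The linear order of the advice bound is optimal, since $n$ bits can describe a maximum independent set. The full proof is in Appendix A.

*Proof sketch of Theorem 3.1.* Suitably normalized, the users' likelihoods are martingales, and only one user's likelihood moves at each step. Privacy bounds their total variance. We can therefore cut any transcript into constantly many stages, in each of which $\xi_{v,s}$ is small on average.

Averaging over users also makes every product $\prod_{v\in A}\xi_{v,s}$ nearly orthogonal to the earlier weights. It follows that raising one level changes the distribution outside a ball by an amount exponentially small in its radius. Algorithm 1 carries out each such change, and its long chains of dependent updates are rare.

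Finally, we compare bijective names with independent names. This shows that the protocol's output has small relative entropy with respect to the algorithm's output. Marton's inequality turns that bound into a coupling.

To state the equivalence, define a *local cost* to be a sum over vertices of a fixed function of the ball of fixed radius around the vertex, with its output symbols. Examples are $e(S)-|S|$, the number of monochromatic edges, and $|S|$ plus the number of vertices not dominated by $S$. Matchings are encoded by the symbols assigned to neighbours. A *target* $\Phi$ is a graph parameter that is additive over disjoint unions, such as $-\alpha(G)/r$.

**Theorem 3.2 (Constant budget equals constant rounds).** *Let $\mathcal G$ be a class of graphs of maximum degree at most $\Delta$, closed under isomorphism and disjoint union. For any local cost and target $\Phi$, the following are equivalent.*

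1. *For every $\eta>0$ there are $\varepsilon$ and $\varepsilon$-edge-LDP protocols, one for each $n$, with expected cost at most $\Phi(G)+\eta n$ on every $n$-vertex $G\in\mathcal G$.*
2. *For every $\eta>0$ there are $R$ and a single $R$-round algorithm with that guarantee on all of $\mathcal G$.*

*When they hold, the protocols can be chosen with a number of rounds independent of $n$.*

*Proof.* Assume (1) and fix $\eta$. Changing one output changes a local cost by $O(1)$. Theorem 3.1 therefore gives $R$ such that every large $H\in\mathcal G$ has an $R$-round algorithm of expected cost at most $\Phi(H)+2\eta|V(H)|$.

The expected cost per vertex of an $R$-round algorithm on $G$ is $z\cdot f(G)$. Here $f(G)$ lists the frequencies of the finitely many ball types of a fixed radius, and $z$ depends only on the algorithm. The possible vectors $z$ form a bounded set $\mathcal Z$, which is convex because randomness is shared.

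Take finitely many graphs in $\mathcal G$ and rational weights summing to one. A large disjoint union in these vertex proportions yields $z\in\mathcal Z$ for which the weighted average of $z\cdot f(G)-\Phi(G)/|V(G)|$ is at most $2\eta$. By the minimax theorem, one $z\in\overline{\mathcal Z}$ achieves $2\eta$ on each of these graphs. By compactness, one such $z$ works on all of $\mathcal G$. A nearby point of $\mathcal Z$ achieves $3\eta$, which proves (2).

Now assume (2). Truncate the shared string and the seeds to $q$ bits, and output the most likely answer given those bits. By martingale convergence, each output changes with probability tending to zero as $q\to\infty$. The probability of a repeated seed in $B_{R+1}(v)$ also tends to zero.

The curator publishes the truncated strings. A user's depth-$0$ view is its seed. Its depth-$j$ view is its seed together with the multiset of depth-$(j-1)$ views announced by its neighbours. Users with more than $\Delta$ neighbours use a default view. In round $j\le R$, each user announces its depth-$j$ view, replaced with a small fixed probability by a uniformly random view.

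The number of views is independent of $n$, so the total budget is constant. If no replacement or repeated seed occurs in $B_{R+1}(v)$, the depth-$(R+1)$ view determines the seeded ball $B_R(v)$, and hence the output. This proves (1). □

**Publishing the solution.** One more randomized response publishes each user's own symbol with arbitrarily small error. For problems on vertex labels, Theorem 3.2 therefore holds equally for published and billboard outputs.

## 4 LOWER BOUNDS FOR INDEPENDENT SETS

We now apply the simulation to the two problems of Anonymous (2026). Throughout this section, $\Delta$, $\varepsilon$ and $r\ge1$ are fixed while $n$ grows.

**Theorem 4.1 (Defects and billboard approximation).** *Let $n$ be a sufficiently large multiple of $4$. Consider $\varepsilon$-edge-LDP protocols on $n$-vertex graphs of maximum degree at most $\Delta$.*

1. *If a protocol publishes a set $S$ with approximation ratio $r$ on every such graph, then on some such graph*
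$$\mathbb E[e(S)]\ge\frac{\Delta n}{200e^{8\varepsilon}r^2}.$$
2. *If a billboard protocol always selects an independent set, then its approximation ratio on some such graph is at least $\Delta/(12e^{8\varepsilon})$.*

Both bounds are tight in $\Delta$. Selecting each vertex with probability $1/r$ gives at most $\Delta n/(2r^2)$ expected defects, and Boppana's rule has ratio at most $\Delta+1$. Neither method spends any privacy budget.

*Proof sketch of Theorem 4.1.* Take the disjoint union of a random bipartite graph and an unrestricted random graph, both nearly $\Delta$-regular. The bipartite half makes $\alpha$ large. Locally both halves are trees, so Theorem 3.1 forces the protocol to select about equally many vertices in each. In the unrestricted half, privacy leaves every pair with conditional edge probability $\Omega_\varepsilon(\Delta/n)$. This forces defects in a published set and limits the size of a billboard solution. Appendix B gives the details.

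**Proposition 4.2 (Central privacy).** *For large $n$, a central $\varepsilon$-edge-DP mechanism publishes $S$ with $\mathbb E|S|\ge\alpha(G)-o(n)$ and $\mathbb E[e(S)]\le3n/\varepsilon$. Ratio $r\ge2$ is attainable with at most $12n/(\varepsilon r^2)$ expected defects. With a centrally private billboard, an always-independent set of ratio $O(1+\varepsilon^{-1}\log\Delta)$ is attainable.*

*Proof.* Let $k=\lfloor\alpha(G)-\sqrt n+\mathrm{Lap}(2/\varepsilon)\rfloor$, clipped to $[1,n]$. Sample a $k$-set with probability proportional to $e^{-\varepsilon e(S)/4}$. Each step costs $\varepsilon/2$.

Except with probability $e^{-\Omega(\sqrt n)}$, we have $\alpha(G)-3\sqrt n\le k\le\alpha(G)$. The normalizing constant is then at least $1$, so the entropy of $S$ given $k$ is at least $\frac\varepsilon4\mathbb E[e(S)\mid k]$. Hence $\mathbb E[e(S)\mid k]\le\frac4\varepsilon\log\binom nk$, which gives the first claim.

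Recall that $\alpha(G)\ge n/(\Delta+1)$. Retaining each vertex with probability $2/r$ gives the second claim. Boppana's rule inside $S$ has expected size at least $k/(1+\frac8\varepsilon\log\frac{en}k)$, by Jensen's inequality. This gives the third. □

Theorem 4.1 weakens as $\varepsilon$ increases. The next obstruction does not.

**Corollary 4.3 (Every constant budget is at most half-optimal).** *For every $\zeta>0$ there is $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and every fixed $\varepsilon$. On a uniformly random $\Delta$-regular graph, the set $S$ selected by an $\varepsilon$-edge-LDP billboard protocol with $o(n)$ bits of advice satisfies*
$$\mathbb E\big[|S|-e(S)\big]\le(1+\zeta)\frac{\log\Delta}{\Delta}\,n+o(n).$$

*Proof.* Rahman and Virág (2017, Theorem 2.1) show that, for $\Delta\ge\Delta_0(\zeta)$, every finite-round independent-set algorithm on the $\Delta$-regular tree selects the root with probability at most $(1+\zeta)\log\Delta/\Delta$.

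Condition on the isomorphism type of the graph, apply Theorem 3.1, and fix the shared string. In one more round, delete the endpoint with the larger seed from each defect. The resulting independent set has size at least the simulated value of $|S|-e(S)$. In expectation, all but $o(n)$ balls of radius $R+2$ are trees, so the cited bound applies to it. The coupling changes $|S|-e(S)$ by at most $(\Delta+1)\eta n$ in expectation, and $\eta$ is arbitrary. □

These graphs have independence number $(2+o_\Delta(1))\,n\log\Delta/\Delta$ with high probability (Frieze and Łuczak, 1992). By Proposition 4.2, central privacy approaches that value as its constant budget increases.

## 5 CONCLUSION AND FUTURE WORK

On bounded-degree graphs, constructing approximate solutions under local edge privacy is the same task as constructing them in constantly many distributed rounds. Lower bounds for such algorithms that tolerate a small linear error therefore apply to fully interactive private protocols.

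Our constants are large, and we treat only pure privacy with fixed $\varepsilon$ and $\Delta$. Natural next questions are approximate privacy, graphs of bounded average degree, and the exact dependence on $\varepsilon$ in Theorem 4.1.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Section 2 specifies the models, and Appendices A and B contain the deferred proofs.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## A PROOFS FOR THE DISTRIBUTED SIMULATION

We use two published inequalities.

- **Burkholder (1973).** For $p\ge2$ and a martingale $Z$ started at zero, the $L^p$ norms of $\max_t|Z_t|$ and $[Z]^{1/2}$ agree up to factors depending only on $p$. Here $[Z]$ is the sum of the squared increments.
- **Marton (1996).** A product law $\mu$ on $n$ coordinates and any law $\mu'$ have a coupling with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\mu'\|\mu)/2}$.

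The following constants depend only on $\Delta$ and $\varepsilon$:
$$K=e^{\varepsilon\Delta},\quad D=\Delta^2+1,\quad \delta=\Big(\frac{\theta^2}{8DK^{6D}}\Big)^{D},\quad \gamma=\frac{\delta^2}{2K^2},\quad M=\Big\lceil\frac{(\Delta+1)K^2}{\gamma}\Big\rceil+1.$$
Every ball of radius $2$ has at most $D$ vertices. Set $C=3M(2\Delta+2)^4+2$, which fixes $R$. Since $(\Delta+1)\sqrt\theta<1$, we can choose $L\ge2$ with
$$(\Delta+1)^{R+L}\sqrt{3M\theta^L}\le\eta/2.\tag{A.1}$$
Set $\beta=M\theta^L$, which is less than $1/2$.

All asymptotics are for $n\to\infty$ with these constants and $\Sigma$ fixed. They are uniform over $H$ and the protocol, including its length $T$. All lists below have at most $\Delta$ elements.

### A.1 The posterior distribution of the names

Let $q_t$ be the conditional law of $m_t$ given the history, with $\pi$ averaged out. Define
$$u_{i,t}(a)=\frac{\ell_{i,t}(a)}{\ell_{i,t}(\emptyset)},\qquad \lambda_{i,t}=\prod_{t'\le t:\ i\text{ speaks}}\frac{p_{t'}(m_{t'}\mid\emptyset)}{q_{t'}(m_{t'})}.$$
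*Freeze* user $i$ as soon as $\lambda_{i,t}>\log n$: from then on, keep $\lambda_{i,t}$ and all $u_{i,t}(a)$ constant. This changes only the analysis, not the protocol.

Privacy gives $u_{i,t}(a)\in[1/K,K]$. It also shows that the laws $p_t(\cdot\mid a)$ have a common support, on which $p_t(m\mid a)/p_t(m\mid\emptyset)\in[K^{-2},K^2]$. Since $q_t$ is a mixture of these laws, $0<\lambda_{i,t}\le K^2\log n$.

When an unfrozen user $i$ speaks, $\lambda_{i,t}u_{i,t}(a)$ is multiplied by $p_t(m_t\mid a)/q_t(m_t)$, which has conditional mean $1$. Thus **$\lambda_{i,t}$ and $\lambda_{i,t}u_{i,t}(a)$ are martingales in the transcript filtration, and they move only when $i$ speaks.**

**Lemma A.1 (Posterior formula).** *We have*
$$\Pr(\pi\mid\tau)=\frac{e^{\Gamma}}{n!}\prod_i\lambda_{i,T}\prod_vu_{\pi(v),T}\big(\pi(N(v))\big),$$
*where $\Gamma=\Gamma(\pi,\tau)$ satisfies $\mathbb E[\Gamma^+]\le\beta n+o(n)$.*

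*Proof.* Let $p_t^\pi$ be the law of $m_t$ given $\pi$ and the history. Bayes' rule gives $n!\Pr(\pi\mid\tau)=\prod_tp_t^\pi(m_t)/q_t(m_t)$. The curator's factors equal $1$. So the formula holds with $\Gamma$ the sum of $\log(p_t^\pi(m_t)/q_t(m_t))$ over the steps of the helper and of already frozen users.

Given the history, such a term has expectation $\mathbb E\,\mathrm{KL}(p_t^\pi\|q_t)$. Since $q_t$ is the mean of $p_t^\pi$, replacing it by any other law determined by the history cannot decrease this expectation.

For the helper, use a uniform bit. Its steps contribute at most $\beta n\log2$. For a frozen user, use $p_t(\cdot\mid\emptyset)$. That user's terms then telescope to at most $2\log K$. Since $\mathbb E\lambda_{i,T}=1$, each user is frozen with probability at most $1/\log n$. Hence $\mathbb E\Gamma\le\beta n+o(n)$.

Given $\pi$, the partial products of $e^{-\Gamma}$ form a supermartingale. Therefore $\mathbb E\Gamma^-\le\mathbb Ee^{-\Gamma}\le1$. □

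### A.2 Cutting a transcript into constantly many stages

**Lemma A.2 (Averaging over users).** *Fix $k$ and $c$, and let $\sigma$ be a stopping time. For each tuple $\mathbf i$ of $k$ distinct users and each $j\le k$, let $(Z_t^{\mathbf i,j})_{t\ge\sigma}$ be a martingale that moves only when $i_j$ speaks and is bounded in absolute value by $\log^2n$. Put*
$$\bar Z_t=n^{-k}\sum_{\mathbf i}\prod_{j\le k}Z_t^{\mathbf i,j}.$$
*For large $n$, with probability at least $1-n^{-c}$, we have $|\bar Z_t-\bar Z_\sigma|\le n^{-1/3}$ for all $t\ge\sigma$.*

*Proof.* At most one factor of each product moves at a step, and the history determines which one. So $\bar Z$ is a martingale. The speaker belongs to at most $kn^{k-1}$ tuples. Applying Cauchy–Schwarz at each step and summing gives
$$[\bar Z]\le k\,n^{-k-1}(\log n)^{4k-4}\sum_{\mathbf i,j}[Z^{\mathbf i,j}].$$
Burkholder's inequality gives $\|[Z^{\mathbf i,j}]\|_{p/2}=O_p(\log^4n)$. Hence $\|[\bar Z]\|_{p/2}=O_{p,k}(n^{-1}\log^{4k}n)$. A second application bounds the $L^p$ norm of $\max_t|\bar Z_t-\bar Z_\sigma|$ by $O_{p,k}(n^{-1/2}\log^{2k}n)$. Markov's inequality with $p>\max(2,6c)$ finishes the proof. □

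For a tuple $\mathbf i=(i_0,\dots,i_d)$ of distinct users with $0\le d\le\Delta$, put $U_t(\mathbf i)=u_{i_0,t}(\{i_1,\dots,i_d\})$. For a function $f$ of such tuples, define
$$\langle f\rangle_t=\sum_{d=0}^{\Delta}n^{-d-1}\sum_{\mathbf i=(i_0,\dots,i_d)}f(\mathbf i)\prod_{j=0}^d\lambda_{i_j,t}.$$
Let $t_0=0$. Let $t_s$ be the first $t\ge t_{s-1}$ with $\langle(U_t-U_{t_{s-1}})^2\rangle_t\ge\gamma$, or $T$ if there is none. The weight system of $\tau$ is
$$\varrho(i)=\frac{\lambda_{i,T}}{\sum_j\lambda_{j,T}},\qquad u_s(i,a)=u_{i,t_s}(a)\quad(0\le s\le M).$$
Thus $w_{v,s}\in[1/K,K]$ and $1+\xi_{v,s}\in[K^{-2},K^2]$. Write $\mathbb E_A$ for averaging over independent $\varrho$-distributed names on $A$, with all other names fixed.

**Lemma A.3 (Good transcripts).** *With probability $1-o(1)$, the transcript is* good*, meaning that:*

- *(G1) $t_M=T$ and $\sum_i\lambda_{i,T}\le n+n^{2/3}$.*
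- *(G2) $\mathbb E_{N[v]}|\xi_{v,s}|\le\delta$ for all $v$ and $s\in[M]$.*
- *(G3) For all $s\in[M]$, all $A\subseteq V$ with $1\le|A|\le L$, and all names outside $A$,*
$$\Big|\mathbb E_A\Big[\prod_{v\in A}\xi_{v,s}\prod_{x\in N[A]}w_{x,s-1}\Big]\Big|\le n^{-1/4}.$$

*Proof.* Apply Lemma A.2 a bounded number of times to the martingales of Appendix A.1, with coefficients known at the starting time. With probability $1-o(1)$, we get $|\sum_i\lambda_{i,T}-n|\le n^{2/3}$ and, for all $s\le M$,
$$\begin{aligned}
\langle1\rangle_t&=\Delta+1+o(1)&&\text{for all }t,\\
\langle2U_tU_{t_{s-1}}-U_{t_{s-1}}^2\rangle_t&=\langle U_{t_{s-1}}^2\rangle_{t_{s-1}}+o(1)&&\text{for all }t\ge t_{s-1},\\
\langle(U_{t_s}-U_{t_{s-1}})^2\rangle_T&=\langle(U_{t_s}-U_{t_{s-1}})^2\rangle_{t_s}+o(1).
\end{aligned}$$
The second line gives
$$\langle U_{t_s}^2\rangle_{t_s}=\langle U_{t_{s-1}}^2\rangle_{t_{s-1}}+\langle(U_{t_s}-U_{t_{s-1}})^2\rangle_{t_s}+o(1).$$
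The left side is at most $(\Delta+1)K^2+o(1)$, which is below $M\gamma$ by a positive constant. So some stage $s\le M$ fails to reach the threshold $\gamma$, and $t_M=T$. This proves (G1).

One step affects an $O(1/n)$ fraction of the tuples, and every summand is polylogarithmic. A stage therefore overshoots $\gamma$ by only $o(1)$. For the same reason, tuples with repeated users contribute only $n^{-1+o(1)}$ to any of our averages. The third line now gives $\mathbb E_{N[v]}(w_{v,s}-w_{v,s-1})^2\le2\gamma$. Hence $\mathbb E_{N[v]}|\xi_{v,s}|\le K\sqrt{2\gamma}=\delta$, proving (G2).

For (G3), fix $s$, $A$ and the names on $N[A]\setminus A$. Assign distinct names to $A$. For $v\in A$, write $i=\phi(v)$ and $a=\phi(N(v))$, and consider
$$\lambda_{i,t}\Big(\frac{u_{i,\min(t,t_s)}(a)}{u_{i,t_{s-1}}(a)}-1\Big),\qquad t\ge t_{s-1}.$$
Until $t_s$, this is a linear combination of our two martingales. Afterwards it is a known multiple of $\lambda_{i,t}$. So it is a martingale that starts at zero, moves only when $i$ speaks, and ends at $\lambda_{i,T}\xi_{v,s}$.

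Multiply one of these martingales by $\prod_{x\in N[A]}w_{x,s-1}$, which is bounded and known at time $t_{s-1}$. Lemma A.2 then bounds the average in (G3) by $O(n^{-1/3})$. There are only polynomially many choices of $s$, $A$ and the names on $N[A]\setminus A$. A union bound with large $c$ proves (G3). □

### A.3 The distribution sampled by Algorithm 1

In this subsection, $\tau$ is good and $n$ is large.

**Lemma A.4 (One update has a local effect).** *At every update $(v,s)$, for all $1\le h\le L$ and all names, $|g_h-1|\le\theta^{h+1}/2$.*

*Proof.* Abbreviate $B_j=B_j(v)$, $\xi_x=\xi_{x,s}$ and $\xi_A=\prod_{x\in A}\xi_x$. Every vertex is at level $s-1$ or $s$. Let $W$ be the set of level-$s$ vertices in $B_{h-1}$, and note that $v\notin W$.

Expand $\xi_v\prod_{x\in W}(1+\xi_x)$ as a sum over vertex subsets. Grouping the terms by the connected component $A$ of $v$ gives
$$\xi_v\prod_{x\in W}(1+\xi_x)=\sum_A\xi_A\prod_{x\in W\setminus N[A]}(1+\xi_x).$$
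The sum runs over connected sets with $v\in A\subseteq W\cup\{v\}$. Dividing by the product on the left,
$$\xi_v=\sum_A\psi_A,\qquad \psi_A=\frac{\xi_A}{\prod_{x\in W\cap N[A]}(1+\xi_x)}.$$
At most $D^k$ of these sets have size $k$, since each is traced by a walk of length $2(k-1)$ from $v$.

Suppose $|A|<h$. Then $N[A]\subseteq B_{h-1}$, so the denominator of $\psi_A$ cancels every stage-$s$ factor of $\nu$ that involves a name in $A$. By (G3),
$$|\nu_A[\psi_A]|=\frac{\big|\mathbb E_A[\xi_A\prod_{x\in N[A]}w_{x,s-1}]\big|}{\mathbb E_A[\prod_{x\in N[A]}w_{x,s(x)}]}\le K^{DL}n^{-1/4}.$$

Suppose instead that $|A|=k\ge h$. We have $|\psi_A|\le K^{2Dk}|\xi_A|$. At most $Dk$ weights involve names in $N[A]$, so $\nu_{N[A]}$ has density at most $K^{2Dk}$ with respect to independent names. Choose at least $k/D$ vertices of $A$ at pairwise distance at least $3$. Their closed neighbourhoods are disjoint, so (G2) gives $\mathbb E_{N[A]}|\xi_A|\le K^{2k}\delta^{k/D}$. Consequently,
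$$\nu_{N[A]}\big[|\psi_A|\big]\le(K^{6D}\delta^{1/D})^k=\Big(\frac{\theta^2}{8D}\Big)^k.$$

In both cases $N[A]\subseteq B_h$. The tower property yields
$$|g_h-1|=|\nu_{B_h}[\xi_v]|\le o(1)+\sum_{k\ge h}(\theta^2/8)^k\le o(1)+\theta^{h+1}/4.$$
Since $h\le L$, this proves the lemma. □

**Lemma A.5 (Domination).** *Algorithm 1 ends with names $\phi$ with probability at least*
$$(1-\theta^L)^{Mn}\prod_v\varrho(\phi(v))\,w_{v,M}(\phi).$$

*Proof.* Condition on the update times. Consider an update from $\nu$ to $\nu'=(1+\xi_{v,s})\nu$. By Lemma A.4, the test in step 3(a) succeeds whenever $h\ge2$. The law used there is a probability measure because $\nu_{B_h}[g_{h-1}]=g_h$. Averaged over the radius, step 3(a) maps the measure $\nu$ to
$$\Big(1+\sum_{h=2}^L(g_{h-1}-g_h)\Big)\nu=(1+g_1-g_L)\,\nu.$$
This multiplier does not depend on the names in $B_1$. Step 3(b) therefore maps the result to
$$\frac{1+g_1-g_L}{g_1}\,\nu'\ge(1-\theta^L)\,\nu',$$
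where we used $g_1\ge1/2$ and Lemma A.4.

The initial names have exactly the level-$0$ measure, and Markov kernels preserve inequalities between measures. Induction over the $Mn$ updates proves the claim. □

### A.4 Locality of Algorithm 1

Fix any transcript. Let $Y^*(\omega)$ be the output of Algorithm 1 with seeds $\omega=(\omega_v)_{v\in V}$. An update at $v$ of radius $h$ writes only in $B_h(v)$, and uses only the names, levels and edges in $B_{h+2}(v)$.

Define an $R$-round algorithm $Y$ as follows. Vertex $x$ executes just the updates with $\mathrm{dist}(x,v)+h+2\le R$, reading all levels from the update times. It then performs step 4.

**Lemma A.6 (Short dependency chains).** *For each $x$, with probability at least $1-\eta/4$ over $\omega$, we have $Y_x^*(\omega')=Y_x(\omega)$ for all $\omega'$ that agree with $\omega$ on $B_{R+L}(x)$.*

*Proof.* A *chain* is a sequence of updates with decreasing times, centres $v_1,\dots,v_k$ and radii $h_1,\dots,h_k$, such that
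$$\mathrm{dist}(x,v_1)\le h_1+1,\qquad \mathrm{dist}(v_j,v_{j+1})\le h_j+2+h_{j+1}.$$
Its *length* is $\ell=\sum_j(2h_j+2)$.

For given radii, there are at most $(\Delta+1)^\ell$ sequences of centres. Distinct updates have independent radii and times. Summed over all sequences of stages, the probability that $k$ independent times decrease is $M^k/k!$. Also, the choice of $\theta$ gives $\mathbb E(2\Delta+2)^{2h+2}\le2(2\Delta+2)^4$. Therefore
$$\mathbb E\sum_{\text{chains}}2^\ell\le\sum_{k\ge1}\frac{\big(2M(2\Delta+2)^4\big)^k}{k!}\le2^{C-2}.$$
A chain of length at least $R$ thus exists with probability at most $2^{C-2-R}\le\eta/4$.

Suppose there is no such chain. The updates that occur in chains include every update that writes in $N[x]$. They also include every earlier update that writes where one of them reads. Hence no other update affects the final names on $N[x]$.

The last update of a chain satisfies $\mathrm{dist}(x,v_k)+h_k+2\le\ell+1\le R$, so $Y$ executes it. Finally, updates centred outside $B_{R+L}(x)$ cannot write in $B_R(x)$. Changing their seeds therefore changes neither the chains nor the output at $x$. □

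### A.5 From bijective names to independent names

The true names form a bijection, whereas Algorithm 1 may repeat names. Simply conditioning on a bijection would cost a factor $e^{\Theta(n)}$, which is too much. The next lemma reduces the cost to $e^{o(n)}$.

**Lemma A.7 (Comparison).** *Let $F=\prod_vF_v$, where $F_v$ depends only on the names in $N[v]$ and takes values in $[1/J,J]$. For a uniform bijection $\pi$ and every positive distribution $\varrho$ on $[n]$,*
$$\Big(\prod_in\varrho(i)\Big)\,\mathbb E_\pi F(\pi)\le e^{O_{J,\Delta}(n^{2/3})}\,\mathbb E_{\phi\sim\varrho^V}F(\phi).$$

*Proof.* Changing one name changes $\log F$ by at most $c_0=2(\Delta+1)\log J$. Introduce a *blank* name, which $F$ treats as name $1$. For $y\in\mathbb Z_{\ge0}^n$ with $|y|=\sum_iy_i\le n$, let $Z(y)$ be the average of $F$ over maps that use each name $i$ exactly $y_i$ times and are otherwise blank. The function $f=\log Z$ is $c_0$-Lipschitz in $\ell_1$. Extend it to $\mathbb Z_{\ge0}^n$ with the same constant.

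We first show that $f$ is nearly convex in each coordinate. Put $b=\lceil n^{2/3}\rceil$, and let $e_j$ be a unit vector. We claim that, for $|y|\le n-b$ and $0\le k\le n^{1/6}$,
$$f(y+ke_j)-f(y)-k\big(f(y+e_j)-f(y)\big)\ge-O(n^{-1/3}).\tag{A.2}$$
Draw a map with counts $y$, with probability proportional to $F$. For a blank vertex $v$, let $G_v\in[e^{-c_0},e^{c_0}]$ be the factor by which $F$ changes when $v$ receives name $j$. Let $\bar G$ be its average over the blank vertices. Then $Z(y+e_j)/Z(y)=\mathbb E\bar G$.

Similarly, $Z(y+ke_j)/Z(y)$ is the expected factor from giving name $j$ to $k$ random distinct blank vertices. If their pairwise distances are at least $3$, that factor is $\prod G_v$. Among all ordered $k$-tuples of blanks, weighted by $\prod G_v$, the tuples violating this distance condition have relative weight at most $k^2De^{2c_0}/b$. Hence
$$\frac{Z(y+ke_j)}{Z(y)}\ge\big(1-O(n^{-1/3})\big)\,\mathbb E\bar G^k\ge\big(1-O(n^{-1/3})\big)(\mathbb E\bar G)^k.$$
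This proves (A.2). For arbitrary $y$ and $k$, its left side is at least $-2c_0k$.

Start from the all-ones vector $\mathbf 1$ and set its last $2b$ coordinates to zero. This changes $f$ by $O(b)$. Now replace the remaining ones, one at a time, by independent Poisson variables of mean $1$. At each replacement, Chebyshev's inequality shows that the other coordinates sum to more than $n-b$ with probability at most $n/b^2\le n^{-1/3}$. Averaging (A.2) over the new Poisson variable $k$ shows that $\mathbb Ef$ decreases by at most $O(n^{-1/3})$.

Let $\mathbf y$ be the count vector of a uniformly random map $V\to[n]$. A vector of $n$ independent Poisson variables is the count vector of a $\mathrm{Poisson}(n)$ number of uniform names. So our final vector can be coupled with $\mathbf y$ at expected $\ell_1$ distance at most $2b+\sqrt n$. It follows that
$$\mathbb Ef(\mathbf y)\ge f(\mathbf 1)-O(n^{2/3}).$$
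Since $\mathbb E\mathbf y_i=1$, Jensen's inequality gives
$$\mathbb E_{\phi\sim\varrho^V}F=\mathbb E\Big[Z(\mathbf y)\prod_i(n\varrho(i))^{\mathbf y_i}\Big]\ge e^{\mathbb Ef(\mathbf y)}\prod_in\varrho(i).$$
Finally, $Z(\mathbf 1)=\mathbb E_\pi F(\pi)$. □

### A.6 Full proof of Theorem 3.1

Fix a good transcript $\tau$. Let $P$ be the conditional law of $X$ given $\tau$, and let $Q$ be the law of $Y^*$. For an output vector $z$, define
$$\tilde P(z)=\Big(\prod_i\lambda_{i,T}\Big)\,\mathbb E_\pi\Big[\mathbf 1\{o(\pi)=z\}\prod_vw_{v,M}(\pi)\Big],$$
where the expectation is over a uniform bijection. Since $t_M=T$, Lemma A.1 and the log-sum inequality give
$$\sum_zP(z)\log\frac{P(z)}{\tilde P(z)}\le\mathbb E[\Gamma\mid\tau].$$

Let $\kappa_v(z_v\mid o_v)$ be the probability that step 4 turns $o_v$ into $z_v$. Put
$$F_z(\phi)=\prod_vw_{v,M}(\phi)\,\kappa_v(z_v\mid o_v(\phi)).$$
This satisfies the hypothesis of Lemma A.7 with $J=K|\Sigma|^{\Delta+1}/\beta$. Moreover, $\kappa_v(z_v\mid z_v)\ge1-\beta$, and (G1) gives $\prod_i\lambda_{i,T}\le e^{n^{2/3}}\prod_in\varrho(i)$. Lemmas A.7 and A.5 therefore imply
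$$\tilde P(z)\le\frac{e^{O(n^{2/3})}}{(1-\beta)^n}\,\mathbb E_{\phi\sim\varrho^V}F_z\le\frac{e^{O(n^{2/3})}}{(1-\beta)^n(1-\theta^L)^{Mn}}\,Q(z).$$
Recall that $\beta=M\theta^L$, and that $-\log(1-x)\le2x$ for $0\le x\le1/2$. We obtain
$$\mathrm{KL}(P\|Q)\le\mathbb E[\Gamma^+\mid\tau]+4\beta n+O(n^{2/3}).$$
Averaging over $\tau$ and using Lemma A.1, for large $n$,
$$\mathbb E\big[\mathrm{KL}(P\|Q)\,\mathbf 1\{\tau\text{ good}\}\big]\le6\beta n.\tag{A.3}$$

It remains to construct the coupling. For good $\tau$, tilt the product law of the seeds by the density $P(Y^*(\omega))/Q(Y^*(\omega))$. The tilted law has relative entropy $\mathrm{KL}(P\|Q)$, and under it $Y^*$ has law $P$. Marton's inequality couples tilted seeds $\omega'$ with independent seeds $\omega$ so that they differ at no more than $\sqrt{n\,\mathrm{KL}(P\|Q)/2}$ vertices in expectation.

Set $X=Y^*(\omega')$ and $Y=Y(\omega)$. For transcripts that are not good, use any coupling. In both cases $\omega$ has the product law given $\tau$, so $Y$ is an $R$-round algorithm with shared string $\tau$.

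A changed seed lies in at most $(\Delta+1)^{R+L}$ of the balls $B_{R+L}(x)$. Lemma A.6, Jensen's inequality, (A.3) and (A.1) now give
$$\frac1n\,\mathbb E|\{x:X_x\ne Y_x\}|\le o(1)+\frac\eta4+(\Delta+1)^{R+L}\sqrt{3\beta}\le\eta$$
for large $n$. □

## B PROOFS FOR THE INDEPENDENT-SET LOWER BOUNDS

Let $V_0$ and $V_1$ be disjoint sets of $m=n/2$ vertices. On $V_0$, take the union of $\Delta$ independent uniform perfect matchings between two fixed halves. On $V_1$, take the union of $\Delta$ independent uniform perfect matchings $E_1,\dots,E_\Delta$. Merge repeated edges and call the result $H$. Its maximum degree is at most $\Delta$, and $\alpha(H)\ge n/4$.

Run the protocol on randomly named $H$. Let $S$ be the selected set and $S_1=S\cap V_1$. Expectations below include the choice of $H$.

An exploration of fixed depth revisits a vertex with probability $O(1/n)$. So, in expectation, only $O(1)$ edges are repeated, and only $O(1)$ vertices have an $R$-ball different from that of the $\Delta$-regular tree. For each fixed $H$, an $R$-round algorithm selects all the other vertices with the same probability. Theorem 3.1 therefore gives, for every fixed $\eta$ and large $n$,
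$$\mathbb E|S|\le2\,\mathbb E|S_1|+\eta n+O(1).\tag{B.1}$$

The next lemma is the analogue for random matchings of the edge-flipping argument in Anonymous (2026, Lemma B.1).

**Lemma B.1 (Every pair remains a plausible edge).** *Condition on $\pi$, $\tau$ and all matchings other than $E_j$. Any two distinct vertices $x,y\in V_1$ form an edge of $E_j$ with probability at least $e^{-8\varepsilon}/m$.*

*Proof.* For $y'\in V_1\setminus\{x,y\}$, exchanging $y$ and $y'$ is a bijection from matchings containing $xy'$ to matchings containing $xy$. It changes at most four edges, and hence at most eight list entries. So the conditional probability of $xy'$ is at most $e^{8\varepsilon}$ times that of $xy$. Sum over all possible partners of $x$. □

### B.1 Proof of Theorem 4.1

*Published sets.* Take $\eta=1/(25r)$. Since $\mathbb E|S|\ge n/(4r)$, inequality (B.1) gives $\mathbb E|S_1|\ge n/(10r)$ for large $n$. The set $S_1$ is determined by $(\pi,\tau)$. Lemma B.1 and Jensen's inequality give
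$$\mathbb E[e(S)]\ge\frac{\Delta e^{-8\varepsilon}}m\,\mathbb E\binom{|S_1|}2-O(1)\ge\frac{\Delta n}{100e^{8\varepsilon}r^2}-O(1).$$
Some input graph attains at least this average, which proves (1).

*Billboard outputs.* Fix $\tau$. Say that user $i$ *tolerates* $j\ne i$ if $i$ selects itself on some list $a$ with $j\in a$, $i\notin a$ and $|a|\le\Delta$.

Two users cannot tolerate each other. Otherwise, their two witnessing lists define a graph of maximum degree at most $\Delta$ in which they are adjacent. By privacy, $\tau$ also has positive probability on that graph, and both users would be selected.

Now fix $\pi$ as well. For $x\in V_1$, let $d(x)$ count the other vertices of $V_1$ that $x$ does not tolerate. Among any $k$ vertices, some $x$ has $d(x)\ge(k-1)/2$. Thus the $k$-th smallest value of $d$ is at least $(k-1)/2$.

A selected vertex tolerates its partner in each of the $\Delta$ matchings. Applying Lemma B.1 to the matchings in turn gives
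$$\mathbb E\big[|S_1|\,\big|\,\pi,\tau\big]\le\sum_{x\in V_1}\Big(1-\frac{e^{-8\varepsilon}d(x)}m\Big)^{\Delta}\le\sum_{k\ge0}\exp\Big(-\frac{e^{-8\varepsilon}\Delta k}{n}\Big)\le1+\frac{e^{8\varepsilon}n}\Delta.$$
With $\eta=1/(2\Delta)$, inequality (B.1) gives $\mathbb E|S|\le3e^{8\varepsilon}n/\Delta$ for large $n$. Some input graph attains at most this average. Its independence number is at least $n/4$, which proves (2). □
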